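# Functional variable selection beyond knockoffs: finite-sample false discovery rate control for partially observed curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional model-X knockoffs control the false discovery rate (FDR) for any sample size when every curve is observed in full and without error. In practice, curves are recorded at finitely many noisy points. We show that the knockoff argument cannot be extended to such data. For a broad class of dependent Gaussian curves, every knockoff+ filter with the model-free coin-flipping property has power at most its nominal level, whatever the sample size and the number of points per curve. We then propose a selection framework that controls the FDR for the latent curves under any sample size, response model and known observation scheme, and that eventually discovers every identifiable covariate. For functional linear regression with scalar or functional responses, we give an explicit algorithm with a finite-sample power bound that needs only one observation per curve. For scalar responses, its signal requirement is minimax optimal in order.

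**Keywords:** E-value; False discovery rate; Functional linear regression; Knockoffs; Partially observed functional data; Power.

## 1 Introduction

Many studies record a large number of curves on each subject and ask which of them matter for a response. A useful answer should limit the proportion of false findings. This is difficult because the curves depend on one another, and an irrelevant curve can act as a proxy for a relevant one.

The knockoff filter of Barber and Candès (2015) and its model-X version (Candès et al., 2018) address this problem for scalar covariates. Both rest on the coin-flipping property: the feature statistics of null covariates have independent and symmetric signs. Barber et al. (2020) and Fan et al. (2023) studied approximate knockoffs, and Ren and Barber (2024) related the filter to e-values.

Qiao, Long and Li (2024), henceforth QLL, extended model-X knockoffs to random functions. Their main theorem gives FDR control for any sample size, and they establish asymptotic power one in sparse functional linear models. These results concern fully observed curves. For discrete and noisy measurements, their Section 4.4 recommends smoothing but proves no guarantee. The difficulty is that conditional independence among the curves does not pass to their measurements.

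Related work leaves this case open. Fang et al. (2024) control the FDR in functional network models asymptotically, under dense sampling. Sajadi (2026) bounds the residual dependence created by additive measurement error in a conditional independence test. Guo et al. (2023) study selection consistency in functional linear models. Minimax theory covers testing with one fully observed curve (Hilgert et al., 2013) and estimation from discrete data (Yan and Yao, 2026). Some assumption of the model-X kind, or on the regressions, is unavoidable even for Gaussian curves (Lundborg et al., 2022).

Our goal is finite-sample FDR control for the latent curves without observing them. We make three contributions.

First, we remove full observation from the FDR guarantee (Theorem 1). The result allows sparse random designs, fixed grids, fragments and missing curves, with no model for the response. One version of the procedure eventually selects every covariate whose relevance is identifiable from the data.

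Second, we prove that coin flipping cannot give such a result (Theorem 2). Under finite random sampling of dependent Gaussian curves, a statistic that is sign-symmetric under every null model is sign-symmetric under every alternative. Li and Fithian (2021) found that fixed-X knockoffs can be powerless under certain correlation structures. The obstruction here is different: it arises under arbitrarily weak correlation and persists for arbitrarily strong signals.

Third, we give an explicit algorithm with finite-sample power bounds for scalar-on-function and function-on-function linear regression, abbreviated SFLR and FFLR (Theorems 3 and 5). For fully observed Gaussian curves, its signal requirement is weaker than that of QLL by a polynomial factor. For SFLR we prove a matching lower bound at every sampling frequency (Theorem 4).

Several of our tools come from earlier work. The selection step is the e-BH procedure of Wang and Ramdas (2022). Model-X e-values for observed covariates were developed by Grünwald et al. (2024), and tests using two conditional moments by Katsevich and Ramdas (2022). Our explicit scores use the influence function of Catoni (2012), a direction learned by sample splitting as in Lundborg et al. (2024), and Monte Carlo integration as in Zhou et al. (2023). Convex separation of hypotheses goes back to Kraft (1955), and our minimax bound uses the mixture method described in Ingster and Suslina (2003).

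Section 2 presents the framework and the impossibility theorem. Section 3 treats the regression models, and Section 4 constructs the scores. All proofs are in the Supplementary Material. We do not treat graphical models or report numerical experiments.

**Notation.** Write $[p]=\{1,\dots,p\}$ and $\mathcal H=L_2[0,1]$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in every Hilbert space, and $\|B\|$ and $B^*$ for the norm and adjoint of an operator. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. The target level is $q\in(0,1)$, and the powers of two include $1$.

## 2 Selection framework for partially observed functional data

### 2.1 Definition

Let $\mathbf X=(X_1,\dots,X_p)$ be a random element of $\mathcal H^p$. We observe $n$ i.i.d. copies $(O_i,Y_i)$ of a *record* $O$ of the curves and a response $Y$. Both take values in Polish spaces, and $\mathcal Y$ denotes the response space.

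**Condition 1.** The law of $(\mathbf X,O)$ is known, and $Y$ and $O$ are independent given $\mathbf X$.

A *response model* is any conditional law of $Y$ given $\mathbf X$. As in QLL, the null set is
$$S^c=\{j\in[p]: Y\text{ and }X_j\text{ are independent given }X_{-j}\},$$
and $s=|S|$. Under Condition 1, $j$ is null exactly when $Y$ is independent of $(\mathbf X,O)$ given $X_{-j}$. For a selected set $\widehat S$, define
$$\mathrm{FDR}=\mathbb E\frac{|\widehat S\cap S^c|}{|\widehat S|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{|\widehat S\cap S|}{s\vee1}.$$
The setting of QLL is $O=\mathbf X$. Our main example is the following.

**Example 1.** The record consists of the pairs $(U_{jr},W_{jr})$, where
$$W_{jr}=X_j(U_{jr})+e_{jr},\qquad j\in[p],\ r\in[L].$$
The times $U_{jr}$ are i.i.d. uniform on $[0,1]$. The errors $e_{jr}$ are i.i.d. with a density, mean zero and variance $\sigma^2$. The times, the errors and $(\mathbf X,Y)$ are independent. We let $L=\infty$ stand for $O=\mathbf X$.

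Redrawing $X_j$ given $X_{-j}$ and observing the curves again produces a knockoff record, with law $P_j(\cdot\mid X_{-j})$. We cannot generate it for a given subject, because $X_{-j}$ is hidden. We can, however, calibrate against it under the least favourable response.

**Definition 1.** A measurable function $g(o,y)\ge0$ is a *knockoff score* for covariate $j$ if
$$N_j(g):=\mathbb E\Big\{\sup_{y\in\mathcal Y}\int g(o,y)\,P_j(\mathrm do\mid X_{-j})\Big\}\le1 .$$

The supremum is universally measurable, and $N_j(g)$ depends only on the known law of $(\mathbf X,O)$. Any bounded positive function becomes a knockoff score after division by $N_j(g)$.

Let $\mathcal N_j$ be the set of laws of $(O,Y)$ generated by response models in which $j$ is null. It is convex. We call $j$ *identifiable* if the true law of $(O,Y)$ is not in $\mathcal N_j$.

**Lemma 1.** *Suppose that Condition 1 holds. Then $\sup_{Q\in\mathcal N_j}\int g\,\mathrm dQ\le N_j(g)$, with equality if $g$ is bounded and continuous.*

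### 2.2 Feature statistics

Let $m=\lfloor n/2\rfloor$. Using the first $m$ subjects in any measurable way, choose knockoff scores $g_{j1},g_{j2},\dots$ for each $j$. With fixed weights $w_k\ge0$ satisfying $\sum_kw_k\le1$, put
$$E_j=\sum_k w_k\prod_{i=m+1}^{2m}g_{jk}(O_i,Y_i). \tag{1}$$
Let $\hat k$ be the largest $k\in[p]$ such that at least $k$ of the $E_j$ are at least $p/(qk)$. We select
$$\widehat S=\{j\in[p]:E_j\ge p/(q\hat k)\}, \tag{2}$$
with $\widehat S=\emptyset$ if there is no such $k$.

**Theorem 1.** *Suppose that Condition 1 holds.*

*(i) For any $n$, $p$, response model and choice of knockoff scores, $\widehat S$ satisfies $\mathrm{FDR}\le q|S^c|/p$.*

*(ii) There are scores and weights, depending only on $\mathcal Y$ and the law of $(\mathbf X,O)$, such that under every response model, almost surely, $\widehat S$ contains every identifiable covariate for all large $n$.*

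**Remark 1.** With $O=\mathbf X$, part (i) gives the guarantee of QLL's Theorem 1 for the rule (2). This includes their modified FDR, which is at most the FDR. In that case every nonnull covariate is identifiable. In general, a covariate that is not identifiable is null in another model with exactly the same data distribution, so no method can establish its relevance.

### 2.3 The coin-flipping property

Let $\mathbf T=(T_1,\dots,T_p)$ be real statistics computed from the data and independent randomization. We say that $\mathbf T$ has the *model-free coin-flipping property* if, under every response model, reversing the sign of any null $T_j$ leaves the law of $\mathbf T$ unchanged. Exact model-X knockoffs are designed to give this property. The knockoff+ set is $\widehat S_1=\{j:T_j\ge t\}$, where $t$ is the smallest nonzero $|T_j|$ satisfying
$$1+|\{j:T_j\le-t\}|\le q\,|\{j:T_j\ge t\}|.$$
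It is empty if there is no such $t$.

**Condition 2.** $\mathbf X$ is mean-zero Gaussian with an injective covariance operator. For each $j$, $\mathbb E(X_j\mid X_{-j})=B_jX_{-j}$, where $B_j:\mathcal H^{p-1}\to\mathcal H$ is Hilbert–Schmidt and has dense range.

The Hilbert–Schmidt requirement says that the regression has square-integrable kernels, as in the usual FFLR model. There is no lower bound on the size of $B_j$.

**Theorem 2.** *In Example 1 with $L<\infty$, suppose that Condition 2 holds and that $\mathbf T$ has the model-free coin-flipping property. Then, for any $n$ and every response model, the law of $\mathbf T$ is invariant under all sign changes, including those of nonnull covariates. Consequently $\mathbb P(\widehat S_1\ne\emptyset)\le q$, and $\widehat S_1$ has power at most $q$.*

The theorem covers every way of smoothing, imputing or constructing knockoffs that retains exact symmetry. It does not exclude approximate validity when $L$ is large. The rule (2) avoids it because Lemma 1 requires only an inequality under the null.

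**Example 2.** Let $p\ge2$, $\alpha>1$ and $X_j=\sum_l l^{-\alpha/2}\xi_{jl}\phi_l$, where $\{\phi_l\}$ is the Fourier basis. Let the vectors $(\xi_{1l},\dots,\xi_{pl})$ be independent and mean-zero Gaussian with covariances $(2l)^{-|j-k|}$. In this basis, $B_j$ is diagonal on each neighbouring curve, with nonzero coefficients of order $1/l$. Hence Condition 2 holds.

We also record a correction in the fully observed case. QLL estimate principal components from the original curves only, and their Theorem 2 asserts FDR control for the resulting group lasso. That step treats originals and knockoffs differently.

**Proposition 1.** *Let $n>p\ge1/q$ and $\eta>0$. There are independent Gaussian curves, exact knockoffs, an SFLR model with $S=\emptyset$ and a penalty level such that the knockoff+ procedure of QLL's Section 3.1, with one component per curve, has $\mathrm{FDR}>1-\eta$.*

Estimating means and principal components from the pooled originals and knockoffs repairs this, because those estimates are invariant under swaps. Theorem 2 shows that no repair can keep both exact symmetry and power under finite sampling.

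## 3 Applications

We now work in Example 1 with $n\ge2$, $s\ge1$, $\mathbb E\mathbf X=0$ and $\mathbb E\|\mathbf X\|^2<\infty$. Let $\omega_{j1}\ge\omega_{j2}\ge\dots>0$ and $\phi_{j1},\phi_{j2},\dots$ be the eigenvalues and eigenfunctions of the covariance operator of $X_j$. Put $X_j^\perp=X_j-\mathbb E(X_j\mid X_{-j})$.

**Condition 3.** If $L<\infty$, then $\mathbb E(X_j\mid X_{-j})=B_jX_{-j}$ for bounded operators $B_j$, and a known constant $\varsigma$ satisfies
$$\big(1+\max_j\|B_j\|^2\big)\big\{\sigma^2+\sup_{j,u}\mathbb EX_j(u)^2\big\}\le\varsigma .$$
If $L=\infty$, nothing is required and we set $\varsigma/L=0$.

**Condition 4.** There are constants $\underline\mu,K>0$ such that, for all $j$ and $f\in\mathcal H$,
$$\mathbb E\langle f,X_j^\perp\rangle^2\ge\underline\mu\,\mathbb E\langle f,X_j\rangle^2,\qquad \mathbb E\langle f,X_j^\perp\rangle^4\le K\big(\mathbb E\langle f,X_j^\perp\rangle^2\big)^2 .$$

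For Gaussian curves we may take $K=3$. The first inequality then follows from QLL's Condition 4, because $\mathbb E(\langle f,X_j\rangle\mid X_{-j})$ is a mean-square limit of linear functionals of $X_{-j}$. Example 2 satisfies Conditions 3 and 4 with $\underline\mu=3/5$ and $\varsigma$ free of $p$. The positive results below therefore apply to designs covered by Theorem 2.

In this section, $\widehat S$ is the output of Algorithm 1 in Section 4. Its only tuning parameter is a radius $R$ at which the response is clipped. Under Condition 3, it controls the FDR for every $R>0$ and every response model.

### 3.1 High-dimensional SFLR

Consider the model
$$Y=\sum_{j=1}^p\langle\beta_j,X_j\rangle+\varepsilon, \tag{3}$$
where $\varepsilon$ is independent of $\mathbf X$ and has mean zero and finite variance. Put $b_{jl}=\langle\beta_j,\phi_{jl}\rangle$, and define
$$\rho_j^2=\sum_{l\ge1}\omega_{jl}\|b_{jl}\|^2,\qquad \Lambda_d=\log\frac{2p}{qs}+\log\log_2(4d).$$
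Here $\|b_{jl}\|=|b_{jl}|$, and $\rho_j^2$ is the variance of the $j$th term in (3). Under Condition 4, $S=\{j:\rho_j>0\}$.

**Theorem 3.** *Suppose that Conditions 3 and 4 hold and that $R^2\ge8K\,\mathbb E\|Y\|^2$. Let $\kappa>0$. Suppose that for each $j\in S$ there is a power of two $d$, possibly depending on $j$, such that*
$$\rho_j^2\ \ge\ \frac{16}{\underline\mu}\sum_{l>d}\omega_{jl}\|b_{jl}\|^2+\frac{\kappa R^2}{\underline\mu^2}\Big(1+\frac{\varsigma}{L\omega_{jd}}\Big)\frac{\sqrt{d\Lambda_d}+\Lambda_d}{n}. \tag{4}$$
*Then $\mathrm{FDR}\le q$ and $\mathrm{Power}\ge1-900\kappa^{-1/2}$.*

The algorithm does not know $d$ or $s$. The theorem needs no eigenvalue gaps or sub-Gaussian errors, and it allows $s=1$. We have not optimized the constants.

**Remark 2.** For fully observed Gaussian curves, the assumptions of QLL's Theorem 3 imply (4) with $\kappa\to\infty$. Their Conditions 5 and 6 give $\omega_{jl}\gtrsim l^{-\alpha}$, $|b_{jl}|\lesssim l^{-\tau}$ and, for some $\kappa_n\to\infty$,
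$$\rho_j^2\ge\omega_{jd}\sum_{l\le d}b_{jl}^2\gtrsim\kappa_n^2s^2\Big\{\frac{d^{3\alpha+4}\log(pd)}{n}+d^{\alpha+2-2\tau}\Big\}. \tag{5}$$
Take $R^2\asymp\mathbb EY^2\lesssim s^2$ and round $d$ up to a power of two. The right side of (4) is then at most of order $d^{-2\tau}+\kappa s^2d^{1/2}\log(pd)/n$.

To study optimality, we fix the decay of the eigenvalues.

**Condition 5.** There are $\alpha>1$ and $c_0\ge1$ such that $c_0^{-1}l^{-\alpha}\le\omega_{jl}\le c_0l^{-\alpha}$ for all $j$ and $l$.

For $\tau>1/2$, let $\mathcal B(s,\rho)$ be the class of models (3) with $\mathbb EY^2\le1$, $|b_{jl}|\le l^{-\tau}$, $|S|=s$ and $\min_{j\in S}\rho_j\ge\rho$. With $\gamma=\alpha+2\tau-1$ and $\Lambda=\log(p/s)$, put
$$\rho_*^2=\frac{\Lambda}{n}+\Big(\frac{\sqrt\Lambda}{n}\Big)^{\frac{2\gamma}{2\gamma+1}}+\Big(\frac{\Lambda}{nL}\Big)^{\frac{\gamma}{\gamma+\alpha}}+\Big(\frac{\sqrt\Lambda}{nL}\Big)^{\frac{2\gamma}{2\gamma+2\alpha+1}}. \tag{6}$$

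**Theorem 4.** *Suppose that Conditions 3–5 hold, $n\ge16$ and $\log\log n\le\Lambda\le n$. There are constants $c,C>0$, not depending on $n$, $p$, $s$ or $L$, for which the following hold.*

*(i) If $R^2=8K$ and $\rho^2\ge\kappa\rho_*^2$, then $\widehat S$ has power at least $1-C\kappa^{-1/2}$ throughout $\mathcal B(s,\rho)$.*

*(ii) Let the curves be independent and Gaussian, and let the measurement errors be Gaussian. If $0<\rho^2\le\min\{c\rho_*^2,1/(2s)\}$, then every procedure with $\mathrm{FDR}\le q$ on $\mathcal B(s,\rho)$ has power at most $q+2\lfloor p/s\rfloor^{-1/8}$ at some member of that class.*

The restriction $\rho^2\le1/(2s)$ costs only a constant factor, since for independent curves the class is empty when $s\rho^2>1$. Thus the dependence that defeats coin flipping has no cost in rate.

**Remark 3.** Take $\alpha=2$, $\tau=3$ and $p$ polynomial in $n$, and ignore logarithms. By (5), the guarantee of QLL needs $\rho_j^2$ of order at least $s^2n^{-1/6}$. Theorem 4 needs $n^{-14/15}$ for full curves and $n^{-14/19}$ with one noisy point per curve.

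### 3.2 High-dimensional FFLR

Consider a response $Y\in\mathcal H$ satisfying
$$Y(v)=\sum_{j=1}^p\int_0^1X_j(u)\beta_j(u,v)\,\mathrm du+\varepsilon(v). \tag{7}$$
The kernels are square-integrable. The error is independent of $\mathbf X$, with mean zero and $\mathbb E\|\varepsilon\|^2<\infty$. Put $b_{jl}=\int\phi_{jl}(u)\beta_j(u,\cdot)\,\mathrm du\in\mathcal H$, and define $\rho_j$ as before.

**Theorem 5.** *Theorem 3 holds for model (7), with the same constants.*

The response is not truncated, and no condition on its eigenvalues is needed. QLL's FFLR conditions give $\|b_{jl}\|\lesssim l^{-\tau}$ and the lower bound (5) on $\rho_j^2$, so Remark 2 also applies to their Theorem 5.

## 4 Constructing knockoff scores

### 4.1 Exact construction

Let $\mathcal Y$ be a separable Hilbert space, and put $\psi(y)=y/(R\vee\|y\|)$. We use statistics $\mathbf V=\mathbf V(O)\in\mathbb R^d$ such that, for a known $\Delta\ge0$ and all $\mathbf c\in\mathbb R^d$,
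$$\mathbb E(\mathbf c^{\mathrm T}\mathbf V)^2\le\|\mathbf c\|^2,\qquad \mathbb E\big[\{\mathbb E(\mathbf c^{\mathrm T}\mathbf V\mid X_{-j})\}^2\big]\le\Delta^2\|\mathbf c\|^2. \tag{8}$$
Write $Z(o,y)=\big(V_l(o)\psi(y)\big)_{l\in[d]}\in\mathcal Y^d$.

**Lemma 2.** *Suppose that (8) holds. For $\lambda\ge0$ and $A\in\mathcal Y^d$ with $\|A\|\le1$, the function*
$$g=\exp\Big\{\lambda\langle A,Z\rangle-\frac{\lambda^2}{2}\langle A,Z\rangle^2-\lambda\Delta-\frac{\lambda^2}{2}\Big\} \tag{9}$$
*is a knockoff score for $j$. Moreover, $\mathbb E\langle A,Z(O,Y)\rangle^2\le1$ under every response model.*

In Example 1, we can attain $\Delta=0$ without reconstructing any curve. For $\mathbf h\in\mathcal H^p$, let
$$I(\mathbf h)=\frac1L\sum_{k=1}^p\sum_{r=1}^Lh_k(U_{kr})W_{kr}.$$
Let $\mathbf h_{jl}$ have $j$th component $\phi_{jl}$ and remaining components $-B_j^*\phi_{jl}$. Define
$$V_{jl}=(\omega_{jl}+\varsigma/L)^{-1/2}I(\mathbf h_{jl}). \tag{10}$$
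When $L=\infty$, replace $I(\mathbf h_{jl})$ by $\langle\phi_{jl},X_j^\perp\rangle$.

**Lemma 3.** *Suppose that Condition 3 holds. Then $(V_{j1},\dots,V_{jd})$ satisfies (8) with $\Delta=0$ for every $d$, and*
$$\mathbb E(V_{jl}\mid\mathbf X,Y)=(\omega_{jl}+\varsigma/L)^{-1/2}\langle\phi_{jl},X_j^\perp\rangle .$$

### 4.2 Algorithm

**Algorithm 1.** Let $a$ and $b$ range over $\{0,\dots,\lceil2\log_2n\rceil\}$.

1. For each $j$ and $d=2^a$, compute $(V_{j1},\dots,V_{jd})$ from (10) and $Z_i=Z(O_i,Y_i)$.
2. Put $\bar Z=m^{-1}\sum_{i\le m}Z_i$ and $A=\bar Z/\|\bar Z\|$, with $A=0$ if $\bar Z=0$.
3. For each $b$, form the score (9) with $\lambda=2^b/\sqrt m$ and $\Delta=0$. Give it weight $2^{-b-1}/\{(a+1)(a+2)\}$.
4. Compute $E_j$ from (1) and return $\widehat S$ from (2).

### 4.3 Other observation schemes

Any statistics satisfying (8) can replace (10), with their bounds $\Delta_{jd}$ used in Step 3. On a fixed grid, for example, one can rescale a quadrature estimate of the residual scores and compute $\Delta_{jd}$ from the law of $(\mathbf X,O)$. FDR control remains exact. The following power bound covers all such choices and all response models. Let $\mu_{jd}$ be the mean of $Z(O,Y)$ for covariate $j$ and dimension $d$.

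**Lemma 4.** *Suppose that for each $j\in S$ there is a power of two $d$ with*
$$m\|\mu_{jd}\|^2\ge\kappa\big(\sqrt{d\Lambda_d}+\Lambda_d\big),\qquad m\Delta_{jd}^2\le\Lambda_d .$$
*Then $\mathrm{Power}\ge1-128\kappa^{-1/2}$.*

---

# Supplementary material

## A Technical proofs

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Put $\bar g(z,y)=\int g(o,y)P_j(\mathrm do\mid z)$. If $j$ is null, then $O$ and $Y$ are independent given $X_{-j}$. Hence $\mathbb Eg(O,Y)=\mathbb E\bar g(X_{-j},Y)\le N_j(g)$.

If $g$ is bounded and continuous, then $\bar g$ is continuous in $y$. Fix a dense sequence in $\mathcal Y$ and $\eta>0$. Let $Y$ be the first member of the sequence at which $\bar g(X_{-j},\cdot)$ is within $\eta$ of its supremum. Then $j$ is null and $\mathbb Eg(O,Y)\ge N_j(g)-\eta$. ∎

**Lemma A1.** *The set $\mathcal N_j$ is closed under weak convergence.*

*Proof.* Let $Q_k$ be laws of $(\mathbf X,O,Y)$ under which $j$ is null and whose $(O,Y)$-marginals converge weakly. The $(\mathbf X,O)$-marginal is fixed and the $Y$-marginals are tight. Hence a subsequence converges to a law $Q$ with the same $(\mathbf X,O)$-marginal.

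Independence of $Y$ and $(\mathbf X,O)$ given $X_{-j}$ is equivalent to
$$\mathbb E\big[\{a-\mathbb E(a\mid X_{-j})\}\,b(Y)\big]=0$$
for all bounded Borel $a=a(\mathbf X,O)$ and bounded continuous $b$. The function in braces does not depend on $k$. It can be approximated by bounded continuous functions in $L_1$ of the fixed marginal, with an error uniform in $k$. The identity therefore passes to $Q$. ∎

*Proof of Theorem 1.* (i) Condition on the first $m$ subjects. Lemma 1 and independence give $\mathbb EE_j\le1$ for $j\in S^c$. If $j\in\widehat S$, then $1/|\widehat S|\le1/\hat k\le qE_j/p$. Summing over $j\in S^c$ and taking expectations proves the claim.

(ii) On a Polish space, there is a sequence of bounded continuous functions $f_1,f_2,\dots$ such that convergence of all their integrals to those of a probability law implies weak convergence (Parthasarathy, 1967, Section II.6). Take such a sequence on the space of $(O,Y)$, and let $\mathcal F$ be its rational linear span. Use the countably many scores $e^f/N_j(e^f)$, $f\in\mathcal F$, with positive weights.

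Suppose that the true law $P$ is not in $\mathcal N_j$, and write $Pf=\int f\,\mathrm dP$. For some $k$, the vector $(Pf_1,\dots,Pf_k)$ lies outside the closure of
$$\{(Qf_1,\dots,Qf_k):Q\in\mathcal N_j\}.$$
Otherwise a sequence in $\mathcal N_j$ would converge weakly to $P$, contrary to Lemma A1. The displayed set is bounded and convex. Strict separation and rational approximation give $f\in\mathcal F$ with $Pf>u:=\sup_{Q\in\mathcal N_j}Qf$.

For a small rational $t>0$, Lemma 1 gives
$$\log N_j(e^{tf})\le tu+t^2\|f\|_\infty^2<tPf .$$
The logarithm of the score associated with $tf$ therefore has positive mean. By the strong law, $E_j\to\infty$ almost surely. Finally, $j$ is selected whenever $E_j\ge p/q$. ∎

### A.2 Proof of Theorem 2

Let $\varphi$ be the error density. Given $\mathbf X=x$, the record has Lebesgue density
$$k_x(o)=\prod_{k,r}\varphi\{w_{kr}-x_k(u_{kr})\}.$$
Put $\delta(t)=\|\varphi(\cdot-t)-\varphi\|_{L_1}$, which is bounded and tends to zero as $t\to0$. Then
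$$\|k_x-k_{x'}\|_{L_1}\le L\sum_{k=1}^p\int_0^1\delta\{x_k(u)-x_k'(u)\}\,\mathrm du. \tag{S.1}$$
Thus $x\mapsto k_x$ is continuous under convergence in measure, which is weaker than convergence in $\mathcal H^p$. A tall and narrow spike barely changes the law of the record, although it can change $B_jx_{-j}$ substantially. The next lemma uses this fact.

**Lemma A2.** *If $h$ is bounded and $\mathbb E\{h(O)\mid X_{-j}\}=0$, then $G(x):=\int h(o)k_x(o)\,\mathrm do=0$ for every $x\in\mathcal H^p$.*

*Proof.* Write $x=(f,z)$ with $f=x_j$ and $z=x_{-j}$, and put $H(f,z)=\mathbb EG(f+X_j^\perp,z)$. By (S.1), $G$ and $H$ are bounded and continuous under convergence in measure.

Gaussianity makes $X_j^\perp$ independent of $X_{-j}$, so $H(B_jX_{-j},X_{-j})=0$ almost surely. A Gaussian law with injective covariance has full support. Hence
$$H(B_jz,z)=0\quad\text{for all }z\in\mathcal H^{p-1}. \tag{S.2}$$

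Since $B_j$ is Hilbert–Schmidt, there are square-integrable maps $\theta_k:[0,1]\to\mathcal H$ with
$$B_jz=\sum_{k\ne j}\int_0^1\theta_k(v)z_k(v)\,\mathrm dv .$$
Let $v\in(0,1)$ be a Lebesgue point of $\theta_k$. Let $z^\eta$ have $k$th component $(2\eta)^{-1}1_{[v-\eta,v+\eta]}$ and all other components zero. As $\eta\to0$, we have $z^\eta\to0$ in measure, while $B_jz^\eta\to\theta_k(v)$ in $\mathcal H$.

Add finite linear combinations of such spikes to $z$ in (S.2) and let $\eta\to0$. This gives $H(B_jz+f,z)=0$ for every $f$ in the span of these vectors $\theta_k(v)$. Almost every $v$ is a Lebesgue point, so a function orthogonal to this span is orthogonal to the range of $B_j$. The span is therefore dense, and $H\equiv0$.

Let $\Gamma$ be the covariance operator of $X_j^\perp$. It is injective, since for $f\ne0$ the quantity $\langle f,\Gamma f\rangle$ is the variance of a nonzero linear functional of $\mathbf X$. The Cameron–Martin formula gives, for all $f$ and $z$,
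$$0=H(\Gamma f,z)=e^{-\langle f,\Gamma f\rangle/2}\,\mathbb E\big\{G(X_j^\perp,z)e^{\langle f,X_j^\perp\rangle}\big\}.$$
These exponentials span a dense subspace of $L_2$ of the Gaussian law. Thus $G(X_j^\perp,z)=0$ almost surely for each $z$. Full support and continuity give $G\equiv0$. ∎

Now fix any response model. Let $\pi$ be its law of $Y$, and let $\nu$ be the product of Lebesgue measure on records with $\pi$. Since $O$ has a density given $(\mathbf X,Y)$, the law of $(O,Y)$ has a $\nu$-density $f_*$. Let $\mathcal C$ be the convex set of $\nu$-densities of those members of $\mathcal N_j$ whose response law is absolutely continuous with respect to $\pi$.

**Lemma A3.** *The density $f_*$ lies in the $L_1(\nu)$-closure of the affine hull of $\mathcal C$.*

*Proof.* Let $h(o,y)$ be bounded and have integral zero against every member of $\mathcal C$. Take measurable $a$ and $b$ with $|a|,|b|\le1$ and $\int b\,\mathrm d\pi=0$. The response models $\pi(\mathrm dy)$ and $\{1+a(X_{-j})b(y)\}\pi(\mathrm dy)$ both give members of $\mathcal C$. Subtracting the two integrals yields
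$$\mathbb E\Big\{a(X_{-j})\int h(O,y)b(y)\,\pi(\mathrm dy)\Big\}=0 .$$
Put $G(x,y)=\int h(o,y)k_x(o)\,\mathrm do$. Since $a$ is arbitrary, Lemma A2 shows that $\int G(x,y)b(y)\pi(\mathrm dy)=0$ for every $x$ and every such $b$. Hence, for each $x$,
$$G(x,y)=\bar G(x):=\int G(x,y')\,\pi(\mathrm dy')\quad\text{for }\pi\text{-almost every }y.$$
Both sides are continuous in $x$. By separability, one $\pi$-null set serves for all $x$. Under the fixed response model, therefore,
$$\mathbb Eh(O,Y)=\mathbb EG(\mathbf X,Y)=\mathbb E\bar G(\mathbf X)=0,$$
because the last expectation is the integral of $h$ under the null response model $\pi(\mathrm dy)$.

By the Hahn–Banach theorem, $f_*$ is a limit of linear combinations of members of $\mathcal C$. Their integrals tend to one. Dividing by these integrals makes the combinations affine. ∎

*Proof of Theorem 2.* Fix $j$ and a bounded measurable $\Psi:\mathbb R^p\to\mathbb R$. Let $\mathbf T^{(j)}$ be $\mathbf T$ with its $j$th sign reversed. Let $h_n$ be the expectation of $\Psi(\mathbf T)-\Psi(\mathbf T^{(j)})$ over the randomization, viewed as a function of the data. Define
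$$F(f)=\int h_n\prod_{i=1}^nf(o_i,y_i)\,\mathrm d\nu^{\otimes n},\qquad f\in L_1(\nu).$$
This map is continuous, and it vanishes on $\mathcal C$ by the coin-flipping property.

As $\mathcal C$ is convex, each point of its affine hull has the form $(1-t)f_0+tf_1$ with $f_0,f_1\in\mathcal C$ and $t\in\mathbb R$. Along this line, $F$ is a polynomial in $t$ that vanishes on $[0,1]$, and hence everywhere. Lemma A3 now gives $F(f_*)=0$.

Since $\Psi$ and $j$ are arbitrary, the law of $\mathbf T$ is invariant under all sign changes. The signs of all nonzero $T_j$ are thus independent fair coins given the magnitudes. Under this property, the knockoff+ theorem of Barber and Candès (2015), applied with every index regarded as null, gives
$$\mathbb P(\widehat S_1\ne\emptyset)=\mathbb E\frac{|\widehat S_1|}{|\widehat S_1|\vee1}\le q.\qquad∎$$

### A.3 Proof of Proposition 1

Take $X_1,\dots,X_p,\widetilde X_1,\dots,\widetilde X_p$ i.i.d. mean-zero Gaussian with eigenvalues $\omega_l=t(1-t)^{l-1}$. Let $Y$ be an independent standard normal variable. These are exact knockoffs, and QLL's Condition 2 holds. Let $\widehat\Xi$ and $\check\Xi$ be the $n\times p$ matrices of estimated first scores of the originals and knockoffs, and let $\mathbf Y$ be the response vector.

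Let $t\to0$. The Gram matrix $(\langle X_{ij},X_{i'j}\rangle)_{i,i'}$ converges in probability to the identity, since its mean is the identity and its entries have variance at most $2t$. The $j$th column of $\widehat\Xi$ is the leading eigenvector of the centred Gram matrix, scaled by the square root of its eigenvalue. Its norm therefore tends to one. By rotational invariance, its direction is uniform in $\mathbf 1^\perp$ up to sign. The columns are independent and $p\le n-1$. In the limit, almost surely, $\widehat\Xi$ has full column rank and all least-squares coefficients $b_j^{\mathrm{LS}}$ of $\mathbf Y$ on $\widehat\Xi$ are nonzero.

A Gaussian sample mean is independent of the sample covariance. Each entry $\langle\widetilde X_{ij}-\hat\mu_j,\hat\phi_{j1}\rangle$ of $\check\Xi$ thus has mean zero and variance at most $2t$. Choose first the penalty $\lambda>0$ and then $t$ small enough. With probability above $1-\eta$,
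$$\|\check\Xi\|\,\|\mathbf Y\|<n\lambda,\qquad \min_j|b_j^{\mathrm{LS}}|>n\lambda\sqrt p\,\big\|(\widehat\Xi^{\mathrm T}\widehat\Xi)^{-1}\big\| .$$

The lasso residual has norm at most $\|\mathbf Y\|$. By the first inequality and the optimality conditions, all knockoff coefficients are zero. The original coefficients then equal $b^{\mathrm{LS}}-n\lambda(\widehat\Xi^{\mathrm T}\widehat\Xi)^{-1}z$ for some $z\in[-1,1]^p$. By the second inequality, none is zero. All $p\ge1/q$ feature statistics are positive, so knockoff+ selects all $p$ null covariates. ∎

### A.4 Proofs of Lemmas 2–4

*Proof of Lemma 2.* Put $v=\sum_lV_l(O)A_l\in\mathcal Y$, so that $\langle A,Z(O,y)\rangle=\langle v,\psi(y)\rangle$. Apply (8) to each coordinate of $v$ in an orthonormal basis and sum. This gives
$$\mathbb E\|v\|^2\le1,\qquad \mathbb E\|\mathbb E(v\mid X_{-j})\|^2\le\Delta^2 .$$
The last assertion follows because $\|\psi\|\le1$.

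For real $x$, we have $(1+x+x^2/2)(1-x+x^2/2)\ge1$ and $0<1-x+x^2/2\le e^{-x+x^2/2}$. Hence $e^{x-x^2/2}\le1+x+x^2/2$. Uniformly in $y$,
$$e^{\lambda\Delta+\lambda^2/2}\,\mathbb E\{g(O,y)\mid X_{-j}\}\le1+\lambda\|\mathbb E(v\mid X_{-j})\|+\frac{\lambda^2}{2}\mathbb E(\|v\|^2\mid X_{-j}).$$
The right side has mean at most $1+\lambda\Delta+\lambda^2/2$, so $N_j(g)\le1$. ∎

*Proof of Lemma 3.* Let $f=\sum_{l\le d}c_l\phi_{jl}$. Conditional expectation is an orthogonal projection, so
$$\mathbb E\langle f,X_j^\perp\rangle^2\le\mathbb E\langle f,X_j\rangle^2=\sum_l\omega_{jl}c_l^2 .$$
This settles the case $L=\infty$.

For finite $L$, put $\mathbf h=\sum_lc_l\mathbf h_{jl}$. Then $\langle\mathbf h,\mathbf X\rangle=\langle f,X_j^\perp\rangle$ and $\|\mathbf h\|^2\le(1+\|B_j\|^2)\|\mathbf c\|^2$. Given $(\mathbf X,Y)$, the terms of $I(\mathbf h)$ are independent, and $I(\mathbf h)$ has mean $\langle\mathbf h,\mathbf X\rangle$. Moreover,
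$$\mathbb E\operatorname{Var}\{I(\mathbf h)\mid\mathbf X\}\le\frac1L\sum_k\int_0^1h_k(u)^2\{\mathbb EX_k(u)^2+\sigma^2\}\,\mathrm du\le\frac{\varsigma}{L}\|\mathbf c\|^2 .$$
Thus $\mathbb EI(\mathbf h)^2\le\sum_l(\omega_{jl}+\varsigma/L)c_l^2$ and $\mathbb E\{I(\mathbf h)\mid X_{-j}\}=0$. Rescaling the $c_l$ gives (8). ∎

*Proof of Lemma 4.* We may assume $\sqrt\kappa\ge128$. Fix $j\in S$ and its dimension $d=2^a$. Write $\mu=\mu_{jd}$, $M=m\|\mu\|^2$ and $\ell=\Lambda_d>1$. Choose $t=2^b\in[\sqrt\ell,2\sqrt\ell)$. Lemma 2 gives $\|\mu\|\le1$, so $d\le m^2$ and $\ell\le m$. Hence $(a,b)$ is among the pairs used by the algorithm.

Put $\xi=\sqrt m(\bar Z-\mu)$ and $u=\mu/\|\mu\|$. Then $\mathbb E\langle\xi,u\rangle^2\le1$ and $\mathbb E\|\xi\|^2\le d$. Outside an event of probability at most $5/\kappa$, we have $\langle\xi,u\rangle\ge-\sqrt M/2$ and $\|\xi\|^2\le\kappa d$. The learned direction then satisfies
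$$\sqrt m\,\langle A,\mu\rangle\ge\frac{M/2}{\sqrt M+\sqrt{\kappa d}}\ge\frac14\min\Big\{\sqrt M,\frac{M}{\sqrt{\kappa d}}\Big\}\ge\frac{\sqrt{\kappa\ell}}{4}.$$

Condition on such a first half of the sample, and put
$$D_1=m^{-1/2}\sum_{i=m+1}^{2m}\langle A,Z_i\rangle,\qquad D_2=m^{-1}\sum_{i=m+1}^{2m}\langle A,Z_i\rangle^2 .$$
Here $\operatorname{Var}D_1\le1$ and $\mathbb ED_2\le1$. Outside an event of probability at most $64/\kappa+32/\sqrt\kappa$, we have $D_1\ge\sqrt{\kappa\ell}/8$ and $D_2\le\sqrt\kappa/32$. The logarithm of the product in (1) indexed by $(a,b)$ is then
$$tD_1-\frac{t^2}{2}(D_2+1)-t\sqrt m\,\Delta_{jd}\ge\ell\Big(\frac{\sqrt\kappa}{16}-4\Big)\ge4\ell .$$
The reciprocal of its weight is at most $4\sqrt\ell\,(a+2)^2\le e^{2\ell}(a+2)^2$. Therefore
$$\log E_j\ge2\ell-2\log(a+2)=2\log\{2p/(qs)\}.$$
It follows that $\mathbb P\{E_j<2p/(qs)\}\le69/\kappa+32/\sqrt\kappa\le33/\sqrt\kappa$.

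Let $F$ be the fraction of $j\in S$ with $E_j<2p/(qs)$. If $F\le1/2$, then $\hat k\ge s/2$ and all other members of $S$ are selected. The fraction missed is thus always at most $2F$, whose mean is at most $66/\sqrt\kappa$. ∎

### A.5 Proofs of Theorems 3 and 5

FDR control follows from Theorem 1 and Lemmas 2 and 3. For power, regard $\beta_j$ as an operator from $\mathcal H$ to $\mathcal Y$, where $\mathcal Y=\mathbb R$ or $\mathcal H$. Fix $j\in S$ and $d$ satisfying (4). Put
$$\zeta=\beta_jX_j^\perp,\qquad \zeta_d=\sum_{l\le d}\langle\phi_{jl},X_j^\perp\rangle b_{jl},\qquad Y_0=Y-\zeta,\qquad v=\mathbb E\|\zeta\|^2 .$$
The variable $Y_0$ is a function of $(X_{-j},\varepsilon)$, given which $X_j^\perp$ has mean zero. Hence $\mathbb E\|Y_0\|^2\le\mathbb E\|Y\|^2$ and $\mathbb E\langle\zeta_d,\psi(Y_0)\rangle=0$.

Apply Condition 4 to the coordinates of $\zeta$ in an orthonormal basis. Summation gives $v\ge\underline\mu\rho_j^2$, and Minkowski's inequality gives $\mathbb E\|\zeta\|^4\le Kv^2$. By (4),
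$$\mathbb E\|\zeta-\zeta_d\|^2\le\sum_{l>d}\omega_{jl}\|b_{jl}\|^2\le v/16 .$$

Put $D=R\{\psi(Y)-\psi(Y_0)\}$. The map $R\psi$ is the metric projection onto the ball of radius $R$, so $\|D\|\le\|\zeta\|$ and $\langle\zeta,D\rangle\ge0$. Also $D=\zeta$ on the event $\Omega=\{\|Y\|\vee\|Y_0\|\le R\}$, and $\mathbb P(\Omega^c)\le1/(4K)$. The Cauchy–Schwarz inequality gives
$$\mathbb E\langle\zeta,D\rangle\ge v-\mathbb E\big(\|\zeta\|^21_{\Omega^c}\big)\ge v/2,\qquad |\mathbb E\langle\zeta-\zeta_d,D\rangle|\le v/4 .$$
Consequently $\mathbb E\langle\zeta_d,\psi(Y)\rangle\ge\underline\mu\rho_j^2/(4R)$.

Define $A^\circ\in\mathcal Y^d$ by $A^\circ_l=(\omega_{jl}+\varsigma/L)^{1/2}b_{jl}$. Lemma 3 gives $\langle A^\circ,\mu_{jd}\rangle=\mathbb E\langle\zeta_d,\psi(Y)\rangle$, while $\|A^\circ\|^2\le\rho_j^2\{1+\varsigma/(L\omega_{jd})\}$. Using (4) and $m\ge n/3$, we obtain
$$m\|\mu_{jd}\|^2\ge\frac{m\,\underline\mu^2\rho_j^2}{16R^2\{1+\varsigma/(L\omega_{jd})\}}\ge\frac{\kappa}{48}\big(\sqrt{d\Lambda_d}+\Lambda_d\big).$$
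Lemma 4 completes the proof, since $128\sqrt{48}<900$. ∎

### A.6 Proof of Theorem 4

The assumptions give $1\le\Lambda\le n$. Put
$$r(d)=\Big(1+\frac{d^\alpha}{L}\Big)\frac{\sqrt{d\Lambda}+\Lambda}{n}.$$

**Lemma A4.** *There is a power of two $d\le2n$ with $d^{-\gamma}\asymp r(d)\asymp\rho_*^2$.*

*Proof.* Write the four terms of (6) as $d_1^{-\gamma},\dots,d_4^{-\gamma}$. Then $d_i\in[1,\infty]$, $d_1\le n$, and
$$d^\gamma r(d)=(d/d_1)^{\gamma}+(d/d_2)^{\gamma+1/2}+(d/d_3)^{\gamma+\alpha}+(d/d_4)^{\gamma+\alpha+1/2}.$$
Take the power of two in $[\min_id_i,\,2\min_id_i)$. ∎

*Proof of part (i).* For this $d$, we have $\Lambda_d\lesssim\Lambda$ because $\log\log n\le\Lambda$. Also $\sum_{l>d}\omega_{jl}b_{jl}^2\lesssim d^{-\gamma}$. The right side of (4), with $\kappa'$ in place of $\kappa$, is therefore at most a constant times $(1+\kappa')\rho_*^2$. For large $\kappa$, apply Theorem 3 with $\kappa'$ a small multiple of $\kappa$. For the remaining $\kappa$, the claim holds on enlarging $C$. ∎

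*Proof of part (ii).* Keep the same $d$ and put $N=\lfloor p/s\rfloor$. Then $N\ge2$ and $\log N\ge\Lambda/2$.

**Step 1: the prior.** Take $s$ disjoint blocks of $N$ covariates. Independently in each block, choose one index $J$ uniformly. For $d\le l<2d$, let
$$\theta_l=\omega_{Jl}^{1/2}b_{Jl}=\pm\rho/\sqrt d$$
with independent fair signs. Set all other coefficients to zero, and let $\varepsilon\sim N(0,1-s\rho^2)$. For small $c$, Lemma A4 and Condition 5 give $|b_{Jl}|\le l^{-\tau}$ and $\rho^2\le1/4$. The prior is then supported on $\mathcal B(s,\rho)$.

Fix a block, and reveal the coefficients and latent curves of all other blocks. Subtracting their contributions leaves $Y'=\langle\beta_J,X_J\rangle+\varepsilon$, with variance $v=1-(s-1)\rho^2\ge1/2$. Let $Q_j$ be the law of the augmented data when $J=j$, averaged over $\theta$. Let $Q_0$ be the corresponding law when $Y'\sim N(0,v)$ is independent of everything else. The ratio $\mathrm dQ_j/\mathrm dQ_0$ involves only $Y'$ and the record of curve $j$.

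**Step 2: the second moment.** For one subject, condition on the time points $U$ of curve $j$. Let $C_U$ be the covariance matrix of its measurements. Let $F_U$ be the $L\times d$ matrix with entries $\omega_{jl}^{1/2}\phi_{jl}(U_{jr})$, $d\le l<2d$. The measurements have covariance $F_U\theta$ with $Y'$.

Put $M_U=F_U^{\mathrm T}C_U^{-1}F_U$. Since $C_U\succeq F_UF_U^{\mathrm T}+\sigma^2I$ and the $\phi_{jl}$ are orthonormal,
$$0\preceq M_U\preceq I,\qquad M:=\mathbb EM_U\preceq\chi I,\qquad \chi=\min\{1,L\omega_{jd}/\sigma^2\}.$$
For $L=\infty$, take $M_U=I$ and $\chi=1$.

Consider a standard Gaussian vector and a standard Gaussian scalar with cross-covariance $a$, where $\|a\|<1$. Let $\mathcal L_a$ be their likelihood ratio against independence. Mehler's expansion gives
$$\mathbb E_0(\mathcal L_a\mathcal L_{a'})=\sum_{k\ge0}\langle a,a'\rangle^k=(1-\langle a,a'\rangle)^{-1}.$$
After standardizing our variables, the inner product for $\theta$ and $\theta'$ is $z=\theta^{\mathrm T}M_U\theta'/v$. It satisfies $|z|\le1/2$ and $\mathbb E_Uz^2\le4\rho^2\theta^{\mathrm T}M\theta\le4\chi\rho^4$. Using $(1-z)^{-1}\le1+z+2z^2$, we obtain
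$$\int\Big(\frac{\mathrm dQ_j}{\mathrm dQ_0}\Big)^2\mathrm dQ_0=\mathbb E_{\theta,\theta'}\big\{\mathbb E_U(1-z)^{-1}\big\}^n\le e^{8n\chi\rho^4}\,\mathbb E_{\theta,\theta'}e^{n\theta^{\mathrm T}M\theta'/v},$$
where $\theta'$ is an independent copy of $\theta$.

Put $x=2n\chi\rho^2$. The last expectation is at most $e^x$. Applying $\cosh t\le e^{t^2/2}$ to the signs of $\theta'$ shows that it is also at most $e^{x^2/(2d)}$. The logarithm of the second moment is therefore at most
$$4x\rho^2+\min\{x,\,x^2/(2d)\}.$$
We have $\chi\lesssim(1+d^\alpha/L)^{-1}$. Lemma A4 thus gives $x\lesssim c(\sqrt{d\Lambda}+\Lambda)$ and $\rho^2\lesssim d^{-1/2}$. Considering $d\le\Lambda$ and $d>\Lambda$ separately, the displayed quantity is at most a constant times $c\Lambda$. For small $c$, the second moment is at most $N^{1/2}$.

**Step 3: power and FDR.** Put $k=N^{1/4}$. For any procedure $\widehat S$, let $\mathcal A_j$ be the event that it selects $j$ and at most $k$ indices in the fixed block. Summing over that block gives $\sum_jQ_0(\mathcal A_j)\le k$. By the Cauchy–Schwarz inequality,
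$$\frac1N\sum_jQ_j(\mathcal A_j)\le N^{1/4}(k/N)^{1/2}=N^{-1/8}.$$
Let $H$ count the true discoveries in blocks with at most $k$ selections. Averaged over the prior, $\mathbb EH\le sN^{-1/8}$.

Each block contains one nonnull, so $|\widehat S\cap S|\le H+|\widehat S|/k$. If $|\widehat S|\le s\sqrt k$, the last term is at most $s/\sqrt k$. Otherwise the false discovery proportion is at least $1-k^{-1/2}$. In both cases,
$$\frac{|\widehat S\cap S|}{s}\le\frac Hs+\frac{|\widehat S\cap S^c|}{|\widehat S|\vee1}+k^{-1/2}.$$
The power averaged over the prior is therefore at most $q+2N^{-1/8}$, which proves the claim. ∎
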